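\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\BOCP}{\textsc{Safe-Bocp}}
\newcommand{\DBOCP}{\textsc{D-Safe-Bocp}}
\newcommand{\PBOCP}{\textsc{P-Safe-Bocp}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Safety Guarantees for Bayesian Optimization with Online Conformal Prediction via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe Bayesian optimization searches for the maximum of an unknown function while limiting the number of unsafe trials. The \BOCP{} scheme of Zhang, Park, and Simeone uses online conformal prediction to keep the fraction of unsafe trials, out of $T$, within a target $\alpha$ for any constraint function. As is customary in online conformal prediction, its analysis rests on an inductive upper bound for a control variable. This paper gives a proof that needs no such bound: a single chain of inequalities shows that, once $\lfloor\alpha T\rfloor$ errors have been signaled, all remaining trials are safe. The argument covers both noiseless and noisy feedback. In the noisy case it also closes a gap in the original proof, since false alarms can break the upper bound. The original statements omit a necessary restriction on the parameters. We identify this restriction exactly: the new proof applies whenever it holds, and an explicit counterexample applies whenever it fails.
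\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and Scope}
\IEEEPARstart{T}{uning} a controller, a treatment, or a chemical process by trial and error carries the risk that some trials cause harm. Safe Bayesian optimization (BO) limits this risk by trying only candidates that a surrogate model judges to be safe. The best-known scheme, \textsc{SafeOpt} \cite{sui,berkenkamp}, is provably safe when the regularity of the constraint function is known in advance.

Zhang, Park, and Simeone \cite{zps} removed the need for such knowledge by tolerating a fraction $\alpha>0$ of unsafe trials. Their scheme, \BOCP{}, adjusts the caution of \textsc{SafeOpt} through a control variable borrowed from online conformal prediction (CP). Their main result is that the target $\alpha$ is met for every constraint function: surely under noiseless feedback \cite[Theorem 2]{zps}, and with a prescribed probability under noisy feedback \cite[Theorem 3]{zps}. The subject of this paper is a simpler proof of both parts. The algorithm and its constants are left unchanged.

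\subsection{Related Work}
The standard analysis of online CP, due to Gibbs and Cand\`es \cite[Lemma 4.1, Proposition 4.1]{gibbs}, has two stages. The first shows, by induction or by a minimal counterexample, that the control variable is bounded. This takes two cases: below a threshold, the variable can overshoot by at most one step; above it, the variable is pushed back. The second stage converts this bound into a bound on the error rate by summing the updates.

The same route is taken for general losses in \cite{feldman}, for decision making in \cite[Theorem 1]{lekeufack}, in the textbook \cite[Ch.~8]{abb}, and in recent work such as \cite{wu,wang}. It is also the route of \cite{zps}, whose noiseless guarantee is invoked in \cite{avery}. The most compact version we know, \cite[Proposition 2]{pid}, applies the two-case induction directly to the centered error count. For noisy feedback, reference \cite{overman} adds a further object, a virtual controller that separates the true losses from the noise.

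Our argument follows instead a pattern familiar from upper-confidence-bound bandit algorithms \cite{auer}, \cite[Ch.~7]{ls}. There one shows that, on a good event, an arm that has been played a certain number of times is never played again. We claim no novelty for this pattern. The summed form of the update, the fallback to a known safe set, and the estimate of the probability that no violation is missed all come from \cite{zps}, and they are derived again below.

\subsection{Main Contributions}
The proof in \cite{zps} is already short. Our observation is that its main step, the upper bound on the control variable, can be dropped altogether. Table~\ref{tab:comparison} compares the two analyses. Specifically, the contributions are as follows.

\noindent$\bullet$ We prove the noiseless guarantee by one chain of inequalities, \eqref{eq:chain}. There is no induction, overshoot estimate, or argument that the control variable is pushed back.

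\noindent$\bullet$ We obtain the noisy guarantee from the same chain, which is unaffected by false alarms. The original proof uses an almost-sure bound on the number of error signals, and we show that this bound can fail.

\noindent$\bullet$ We determine when the guarantees are true. They are stated in \cite{zps} for all $\alpha\in(0,1]$, but the proof there takes an internal parameter $\alpha_{\mathrm{algo}}$ to be positive, and without some restriction the statements are false. Our proof covers all $\alpha_{\mathrm{algo}}\ge0$, as well as every other choice of parameters for which the statements hold.

Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:bocp} reviews the algorithm. The two guarantees are proved in Sec.~\ref{sec:det} and Sec.~\ref{sec:prob}. Sec.~\ref{sec:examples} contains the counterexamples, on which the proofs do not depend, and Sec.~\ref{sec:conclusion} concludes.

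\begin{table}[t]
\caption{The original analysis and the present one}\label{tab:comparison}
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Proof in \cite{zps} & This paper\\
\hline
Inductive upper bound & needed & not needed\\
\hline
Handles false alarms & no & yes\\
\hline
Parameters covered & $\alpha_{\mathrm{algo}}>0$ & all valid ones\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}

\subsection{Optimization Problem}
Let $f$ and $q$ be unknown real functions on a set $\mathcal X\subseteq\mathbb R^d$. The goal is to maximize $f(\x)$ subject to $q(\x)\ge0$. A point is \emph{safe} if $q(\x)\ge0$ and \emph{unsafe} otherwise. A non-empty set $\mathcal S_0$ of safe points is given, and nothing else is assumed about $q$.

After an initial evaluation at $\x_0\in\mathcal S_0$, the optimizer carries out $T\ge2$ trials $\x_1,\dots,\x_T$. Each evaluation returns a noisy value of $f(\x_t)$, together with the feedback
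\begin{equation}
z_t=q(\x_t)+\epsilon_{q,t}.
\end{equation}

\subsection{Safety Constraints}
Fix a target $\alpha\in(0,1]$. With noiseless feedback, $\epsilon_{q,t}=0$, the requirement is
\begin{equation}\label{eq:detgoal}
\text{violation-rate}(T):=\frac{|\{1\le t\le T:q(\x_t)<0\}|}{T}\le\alpha.
\end{equation}
Equivalently, the number of unsafe trials must not exceed the \emph{budget}
\begin{equation}
k=\lfloor\alpha T\rfloor.
\end{equation}
With noisy feedback, the requirement for a given $\delta\in(0,1)$ is
\begin{equation}\label{eq:probgoal}
\Pr\big(\text{violation-rate}(T)\le\alpha\big)\ge1-\delta.
\end{equation}

\section{\BOCP}\label{sec:bocp}
This section recalls the algorithm of \cite{zps}. We abbreviate the quantities denoted there by $\Delta\alpha_t$ and $\alpha_{\mathrm{algo}}$ to $\Delta_t$ and $a$.

\subsection{Adaptive Scaling}
After trial $t$, the algorithm computes from $z_t$ an error signal $\err_t\in\{0,1\}$, specified in Sec.~\ref{sec:det} and Sec.~\ref{sec:prob}. We call the trial \emph{flagged} if $\err_t=1$. Given an update rate $\eta>0$ and an initial value $\Delta_1<1$, the control variable evolves as
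\begin{align}
\Delta_{t+1}&=\Delta_t+\eta(\err_t-a),\label{eq:update}\\
\text{with}\quad a&=\frac{1}{T-1}\Big(\alpha T-1-\frac{1-\Delta_1}{\eta}\Big).\label{eq:a}
\end{align}
Note that $a<1$, and that $a$ may be negative. The scaling parameter for trial $t$ is $\beta_t=\varphi(\Delta_t)$, where
\begin{equation}
\varphi(u)=F^{-1}\Big(\frac{1+\max\{\min\{u,1\},0\}}{2}\Big)
\end{equation}
and $F$ is the standard Gaussian distribution function. Thus $\varphi$ is non-negative and non-decreasing, and it is infinite exactly when $u\ge1$.

\subsection{Safe Set and Acquisition}
Gaussian process (GP) surrogates for $f$ and $q$, conditioned on the evaluations at $\x_0,\dots,\x_{t-1}$, provide means $\mu_{f,t},\mu_{q,t}$ and standard deviations $s_{f,t},s_{q,t}$. The safe set is
\begin{equation}\label{eq:safeset}
\mathcal S_t=\mathcal S_0\cup\{\x\in\mathcal X:\mu_{q,t}(\x)-\beta_ts_{q,t}(\x)\ge0\},
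\end{equation}
where, as in \cite{zps}, $\beta_t=\infty$ means that $\mathcal S_t=\mathcal S_0$.

The trial $\x_t$ maximizes $\max\{s_{f,t},s_{q,t}\}$ over the union of two subsets of $\mathcal S_t$. The first consists of the \emph{potential optimizers}, at which $\mu_{f,t}+\beta_ts_{f,t}$ is at least the maximum of $\mu_{f,t}-\beta_ts_{f,t}$ over $\mathcal S_t$. The second consists of the \emph{possible expanders}, whose definition will not be needed. The safety proofs use only that $\x_t\in\mathcal S_t$, which gives
\begin{equation}\label{eq:fallback}
\Delta_t\ge1\ \Longrightarrow\ \x_t\in\mathcal S_0\ \Longrightarrow\ \x_t\text{ is safe}.
\end{equation}

\section{Deterministic \BOCP}\label{sec:det}
The noiseless scheme, \DBOCP{}, flags trial $t$ when $z_t<0$. It therefore flags exactly the unsafe trials.

\subsection{Working Condition}
By \eqref{eq:update}, if $n$ trials are flagged before trial $t$, then $\Delta_t$ equals
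\begin{equation}
D(n,t):=\Delta_1+\eta\big(n-a(t-1)\big).
\end{equation}
This function is increasing in $n$ and affine in $t$, and the definition \eqref{eq:a} of $a$ says precisely that
\begin{equation}\label{eq:calibration}
D(\alpha T-1,T)=1.
\end{equation}
The condition on the parameters is
\begin{equation}\label{eq:condition}
D(k,k+1)\ge1.
\end{equation}
In words, spending the whole budget on the first $k$ trials must trigger the fallback \eqref{eq:fallback}. This is automatic when $a\ge0$ (Sec.~\ref{ssec:range}), and it is necessary in general (Sec.~\ref{ssec:necessity}).

\subsection{Safety Guarantees}
\begin{theorem}[Safety Guarantee of \DBOCP]\label{thm:det}
Assume \eqref{eq:condition}. For any constraint function, every run in which all unsafe trials are flagged satisfies \eqref{eq:detgoal}. In particular, \DBOCP{} satisfies \eqref{eq:detgoal} under noiseless feedback.
\end{theorem}

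\begin{proof}
Let trial $t$ be preceded by at least $k$ unsafe trials, so that $k+1\le t\le T$. These trials were flagged, and $D(k,\cdot)$ is affine, so
\begin{equation}\label{eq:chain}
\Delta_t\ge D(k,t)\ge\min\{D(k,k+1),D(k,T)\}\ge1,
\end{equation}
where the last step uses \eqref{eq:condition}, and \eqref{eq:calibration} with $k>\alpha T-1$. By \eqref{eq:fallback}, trial $t$ is safe. Hence at most $k\le\alpha T$ trials are unsafe.
\end{proof}

\subsection{Range of Parameters}\label{ssec:range}
Condition \eqref{eq:condition} holds in each of the following cases.

\noindent$\bullet$ $\alpha=1$: here $k=T$, and \eqref{eq:calibration} gives $D(T,T+1)=1+\eta(1-a)>1$.

\noindent$\bullet$ $\alpha<1$ and $a\ge0$: here $k+1\le T$, so that $D(k,k+1)\ge D(k,T)>1$.

\noindent$\bullet$ $a<0$ and $\eta k\ge1-\Delta_1$: here $D(k,k+1)\ge\Delta_1+\eta k\ge1$.

The first two cases include all parameters treated by the proof in \cite{zps}. The third includes, for example, $T=10$, $\alpha=0.1$, $\eta=2$, $\Delta_1=0$, for which $a=-1/18$. The condition always fails for $k=0$, since $D(0,1)=\Delta_1<1$. Consequently, when $\eta\ge1-\Delta_1$, it reduces to $\alpha T\ge1$.

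\section{Probabilistic \BOCP}\label{sec:prob}

\subsection{\PBOCP}
For noisy feedback we use the same assumption as \cite{zps}.

\begin{assumption}\label{as:noise}
The variables $\epsilon_{q,1},\dots,\epsilon_{q,T}$ are independent, and a known function $F^+$ satisfies $\Pr(\epsilon_{q,t}\ge\omega)\le F^+(\omega)$ for all $t$ and all $\omega\in\mathbb R$.
\end{assumption}

The noisy scheme, \PBOCP{}, flags trial $t$ when $z_t<\omega_q$, where $\omega_q=\inf W$ and
\begin{equation}
W=\{\omega\in\mathbb R:F^+(\omega)\le1-(1-\delta)^{1/T}\}.
\end{equation}
The set $W$ is bounded below, because $\Pr(\epsilon_{q,t}\ge\omega)\to1$ as $\omega\to-\infty$. If it is empty, then $\omega_q=+\infty$.

\subsection{Safety Guarantees}
Theorem~\ref{thm:det} allows safe trials to be flagged. It is therefore enough to check that, with probability at least $1-\delta$, no unsafe trial is missed.

\begin{theorem}[Safety Guarantee of \PBOCP]\label{thm:prob}
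Under \eqref{eq:condition} and Assumption~\ref{as:noise}, \PBOCP{} satisfies \eqref{eq:probgoal} for any constraint function and any $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
The inequality $\Pr(\epsilon_{q,t}\le\omega)\ge(1-\delta)^{1/T}$ holds for all $\omega\in W\cup\{+\infty\}$, and hence, by right-continuity, for $\omega=\omega_q$. By independence, with probability at least $1-\delta$ we have $\epsilon_{q,t}\le\omega_q$ for all $t=1,\dots,T$. On this event, $q(\x_t)<0$ implies $z_t<\omega_q$, and Theorem~\ref{thm:det} applies.
\end{proof}

\section{Counterexamples}\label{sec:examples}

\subsection{Necessity of the Working Condition}\label{ssec:necessity}
The guarantees in \cite{zps} are asserted for arbitrary functions and GP priors. The next result shows that assuming \eqref{eq:condition} gives up no choice of parameters for which this assertion is true.

\begin{proposition}[Necessity]\label{prop:necessity}
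Suppose that $T,\alpha,\eta,\Delta_1$ violate \eqref{eq:condition}. Then there exist a problem instance and zero-mean GP priors with the following property. If $|\epsilon_{q,t}|\le1/2$ for all $t\ge0$, and the GP for $q$ uses a noise variance $\sigma_q^2\in[0,1/4]$, then every run has $\text{\emph{violation-rate}}(T)>\alpha$, whatever the rule for flagging trials.
\end{proposition}

This covers \DBOCP{} with noiseless feedback, and \PBOCP{} with, for instance, independent noise uniform on $[-1/2,1/2]$.

\begin{proof}
By Sec.~\ref{ssec:range} we have $\alpha<1$, so $k+1\le T$. Since $a<1$, every $t\le k+1$ satisfies
\[
\Delta_t\le D(t-1,t)\le D(k,k+1)<1,
\]
and thus $\beta_t\le b:=\varphi(D(k,k+1))<\infty$.

Let $\mathcal X=\{\mathbf e_0,\dots,\mathbf e_T\}$ be the standard basis of $\mathbb R^{T+1}$, and let $\mathcal S_0=\{\mathbf e_0\}$. Set $f\equiv1$, $q(\mathbf e_0)=(T+2)b+2T$, and $q(\mathbf e_j)=-1$ for $j\ge1$. For $f$, use the constant kernel $1/4$. Its posterior is the same at all points, so every point of $\mathcal S_t$ is a potential optimizer, and $s_{f,t}\le1/2$. For $q$, use the radial basis function kernel $2^{-\|\x-\x'\|^2/2}$, which equals $1/2$ at distinct points of $\mathcal X$.

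Let $t\le k+1$, and suppose that $\x_0,\dots,\x_{t-1}$ are distinct. Under the GP, the covariance matrix of $(z_0,\dots,z_{t-1})$ has the all-ones vector as an eigenvector, with eigenvalue $(t+1+2\sigma_q^2)/2$. At any unvisited point $\x$, Gaussian conditioning therefore gives
\begin{align*}
\mu_{q,t}(\x)&=\frac{z_0+\dots+z_{t-1}}{t+1+2\sigma_q^2}\ge\frac{q(\mathbf e_0)-2T}{T+2}=b,\\
s_{q,t}^2(\x)&=1-\frac{t}{2(t+1+2\sigma_q^2)}\in\Big(\frac12,1\Big).
\end{align*}
Unvisited points exist, because $t\le T$. By \eqref{eq:safeset} they all lie in $\mathcal S_t$, and they have $s_{q,t}>1/2$. At a visited point, $s_{q,t}\le\sigma_q\le1/2$. Hence $\x_t$ is unvisited, and so it is unsafe. By induction, the first $k+1>\alpha T$ trials are all unsafe.
\end{proof}

The failure is not confined to a zero budget. For $T=100$, $\alpha=0.1$, $\eta=0.05$, and $\Delta_1=0$, we have $k=10$, $a=-1/9$, and $D(k,k+1)=5/9<1$.

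\subsection{False Alarms}
The proof of \cite[Theorem 3]{zps} asserts that $\sum_{t=1}^T\err_t\le\alpha T$ with probability one, by reusing the noiseless upper bound on $\Delta_t$. That bound needs trials in $\mathcal S_0$ to go unflagged, which is no longer guaranteed under noise.

To see this, take $q\equiv0$ and independent standard Gaussian noise, with $F^+=1-F$. Each trial is then flagged independently with probability $(1-\delta)^{1/T}$. With probability $1-\delta$ all $T$ trials are flagged, so the assertion fails for every $\alpha<1$, including when $a>0$. Theorem~\ref{thm:prob} is unaffected: false alarms only increase $\Delta_t$, and \eqref{eq:chain} bounds $\Delta_t$ from below.

\section{Conclusions}\label{sec:conclusion}
We have shown that the safety of \BOCP{} follows from one fact: after $\lfloor\alpha T\rfloor$ flagged trials, all remaining trials lie in the initial safe set. This fact is read off from the closed form of the control variable, without bounding that variable from above. It yields the noiseless and the noisy guarantee for exactly those parameters for which they hold. Since the proofs use the optimizer only through \eqref{eq:update}, \eqref{eq:a}, and \eqref{eq:fallback}, they apply unchanged to any other surrogate model or acquisition rule with the same fallback.

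\end{document}
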